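# When Can Deletion Ordering Reach the Retrained Model? A Volume Threshold for Random Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

The terminal model of a sequential unlearning policy depends on the order of its $k$ pending requests. Existing algorithms approximate the best order but do not say how close that order comes to the retrained model. We study this question for independent requests with centered, nearly Gaussian responses, under updates close to a shared affine contraction $M$. The deciding quantity is the volume contraction $\chi=-\log|\det M|$. Suppose that $\chi$ dominates the logarithm of the dimension, of the condition parameters, and of $\log k$. If $\log k\ge(1+\epsilon)\chi$, a randomized scheduler that knows the reference finds an order with error $\|M\|^{(1-o(1))k}$, in time nearly quadratic in $k$. For symmetric $M$, this is the rate obtained by pooling all requests. If $\log k\le(1-\epsilon)\chi$, the contraction is well conditioned, and the queue outlasts the memory of the updates, then every order leaves an error comparable to the fluctuation under a random order. The threshold $k|\det M|=1$ is therefore sharp on the logarithmic scale. The results apply to retained-data gradient descent and damped Newton on smooth losses, when the requests are large unbiased batches that together form a small fraction of the data.

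## 1 Introduction

A request-wise unlearning policy removes one group of examples, updates the model, and moves to the next group. Later updates only partly correct the effect of earlier ones, so the terminal model lags behind the model retrained on the retained data. The lag depends on the schedule, and changing the schedule adds no model updates.

Wang et al. (2026) formulate this choice as an optimization problem over permutations. For shared affine updates with contraction factor $\rho$, they obtain regret $O(\rho^{2L})$ in time $O(k^{L+3})$, and they prove that exact optimization is NP-hard. These results leave the size of the optimum undetermined. In their four-request experiments, a single pooled update beats every sequential order. This raises a basic question: can ordering remove the lag, or only reduce it?

For random requests, both outcomes occur, and a determinant separates them. Each position offers about $k$ choices, while each update multiplies volume by $|\det M|$. When $k|\det M|$ is small, the terminal states of all $k!$ orders lie in a set too thin to contain a prescribed model. When it is large, a prescribed model can be reached to exponential accuracy, and the order can be found efficiently. Strong contraction makes the search easier in the analysis of Wang et al., but it also limits what any order can achieve.

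The obstacle on the positive side is depletion. Exponential accuracy requires controlling almost every position, so the scheduler must keep making highly selective choices until few requests remain. We choose the requests by simulating the time reversal of the random-order dynamics. Each choice is strongly biased given the current state, but unbiased on average. The queue is therefore consumed evenly.

**Contributions.** Under the assumptions of Section 3:

**(i)** we give a scheduler that attains error $\rho^{(1-1/N)k}$ once $\sqrt{\log k}\ge\sqrt\chi+30\sqrt{\log N}$, where $N$ bounds the dimension, the conditioning and $\log k$;

**(ii)** we prove a lower bound for all orders when $\log k\le(1-\epsilon)\chi$, which has no dimension loss for well-conditioned contractions; and

**(iii)** we transfer both statements to nonlinear policies that update on the current retained data, for large unbiased batches with bounded, nondegenerate gradients.

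## 2 Related Work

Zhao et al. (2024) show empirically that the sequence of forget subsets affects unlearning. Kubo et al. (2024) and Wang et al. (2026) study the worst-case complexity of ordering affine maps. Above our threshold, the scheduler has objective value, and hence regret, at most $\rho^{2(1-1/N)k}$. The suffix guarantee of Wang et al. reaches this accuracy only at depth $L$ of order $k$.

Example order can accelerate training (Lu et al., 2022) or manipulate it (Shumailov et al., 2021). Forging replaces examples while approximately preserving a training trajectory (Thudi et al., 2022), and Hui et al. (2026) bound the volume of multi-step forging sets. We keep the requests fixed and ask which terminal models their permutations reach.

The closest algorithm is the greedy encoder for sparse regression codes of Venkataramanan et al. (2014). It approximates a vector by Gaussian codewords with geometrically decaying scalar weights, and its design relation corresponds to the scalar case of our threshold. That encoder uses a fresh codebook at each position and is analyzed at a fixed distortion level. Here one queue serves all positions, almost all of it is consumed, the weights are matrices, and the updates may be nonlinear and history dependent.

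The comparison of choices with volume also underlies the data-rate theorem in control (Nair and Evans, 2004; Tatikonda and Mitter, 2004) and the dimension theory of self-affine sets (Falconer, 1988). Our lower bound is a counting argument of that kind. Reversed Gaussian chains have been simulated from random codebooks for compression (Theis et al., 2022; Ohayon et al., 2025). We sample with the soft local times of Popov and Teixeira (2015), which are related to the Poisson representation of Li and El Gamal (2018).

## 3 Deletion Ordering as a Reachability Problem

**Transitions.** The requests $F_1,\dots,F_k$ are independent samples from a law $\nu$ on a Euclidean space. Request $i$ has a response $b_i=b(F_i)\in\mathbb R^d$. If $i$ is served while the requests in $S$ remain pending, the state moves by

$$U_{S,i}(w)=Mw+b_i+E_{S,i}(w).\tag{1}$$

A fixed measurable rule determines $E_{S,i}$ from $F_i$ and the requests in $S$. The initial state $w_0$ is deterministic, and $w_\pi$ is the terminal state of order $\pi$. The retrained model is the origin, so the ordering objective is $J(\pi)=\|w_\pi\|^2$, with minimum $J^\star$.

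**Assumptions.** Fix a positive definite matrix $\Sigma$, an integer $N$ larger than a suitable absolute constant, and $0\le\delta\le N^{-30}$. Write $\varphi$ for the standard Gaussian density. Logarithms are natural.

- **(A1)** $M$ is invertible and $\rho=\|M\|<1$. Each of $d$, $\log k$, $(1-\rho)^{-1}$, $\|M^{-1}\|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|w_0\|$ is at most $N$.
- **(A2)** Every $E_{S,i}$ is bounded by $\delta$ and is $\delta$-Lipschitz.
- **(A3)** On the ball of radius $N^2$, the vector $\Sigma^{-1/2}b_i$ has a density between $(1-\delta)\varphi$ and $(1+\delta)\varphi$. It lies outside this ball with probability at most $k^{-2}$.

The shared affine model with $b_i\sim\mathcal N(0,\Sigma)$ satisfies (A2) and (A3) with $\delta=0$. Section 5 verifies the assumptions for retained-data policies.

**Natural coordinates.** Let $\Gamma=\sum_{j\ge0}M^j\Sigma(M^\top)^j$ be the stationary covariance of the Gaussian affine model, and put $\|w\|_\Gamma=\|\Gamma^{-1/2}w\|$. In this norm, the stationary fluctuation under a random order has root mean square $\sqrt d$. Define

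$$A=\Gamma^{-1/2}M\Gamma^{1/2},\qquad D=(I-AA^\top)^{1/2},\qquad g_i=D^{-1}\Gamma^{-1/2}b_i.$$

In the coordinates $x=\Gamma^{-1/2}w$, the affine part of (1) is $x\mapsto Ax+Dg_i$. We use

$$\chi=-\log|\det M|,\qquad h=-\log\|A\|,\qquad \kappa=(1+1/h)\log\|A^{-1}\|.$$

The memory length is $1/h$, and $\kappa\ge1$ measures the conditioning of the contraction. For $M=\rho I$, we have $\chi=d\log(1/\rho)$ and $\kappa=1+\log(1/\rho)$.

**Safe targets.** Put $\tau=\operatorname{tr}D^2$, $s=\sqrt{20\log N}$, $\ell=N^4$, and

$$v_j(x)^2=\|D(A^\top)^jx\|^2+\tau-\|D(A^\top)^j\|_F^2 .$$

Call $x$ *regular* if $\|Dx\|\le\sqrt\tau+4s$. Call it *safe* if $v_j(x)\le\sqrt\tau+2s$ for all $0\le j<\ell$. Safe points are regular. A state $w$ is regular or safe when $\Gamma^{-1/2}w$ is.

The origin is safe. A sample from $\mathcal N(0,\Gamma)$ is safe with probability at least $1-N^{-6}$, as shown in Appendix A.2.

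## 4 Volume Contraction and the Reach of Ordering

### 4.1 A determinant separates two regimes

**Theorem 1 (Volume threshold).** *Assume (A1)–(A3), and fix a target $z\in\mathbb R^d$.*

*(a) Suppose that $z$ is safe and*

$$\sqrt{\log k}\ \ge\ \sqrt\chi+30\sqrt{\log N}.\tag{2}$$

*Given $M$, $\Sigma$, $z$, the responses, and access to the transitions, the scheduler of Section 4.2 returns an order $\widehat\pi$ such that, with probability at least $1-2/k$,*

$$\|w_{\widehat\pi}-z\|\le\rho^{(1-1/N)k}.$$

*It uses $k^2N^{O(1)}$ real arithmetic operations and transition evaluations.*

*(b) Suppose that $1/N\le\epsilon<1$, that $\log k\le(1-\epsilon)\chi$, and that $k\ge\lceil\log(50\kappa)/(\epsilon h)\rceil$. With probability at least $1-6e^{-d}-1/k$,*

$$\min_\pi\|w_\pi-z\|_\Gamma\ \ge\ (50\kappa)^{-\kappa/\epsilon}\sqrt d-N^2\delta.\tag{3}$$

Condition (2) reads $\log k\ge\chi+O(\sqrt{\chi\log N}+\log N)$. The two parts therefore meet at $\log k=(1+o(1))\chi$ whenever $\chi/\log N\to\infty$. The location of this threshold does not depend on $\Sigma$.

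The accuracy in (a) has a natural benchmark. If all requests were removed at once, $k$ rounds of the linearized update would multiply the error by $M^k$. For symmetric $M$, this matrix has norm $\rho^k$. Ordering recovers the same exponent while still serving one request per round.

Part (b) holds for each fixed target, and hence for any random target independent of the queue. Below the threshold, no scheduler can bring the terminal model within the distance (3) of such a target, except with the stated failure probability.

The scalar case shows the transition most directly.

**Corollary 2 (Scalar contraction).** *Let $U_i(w)=\rho w+b_i$, with $w_0=0$, independent $b_i\sim\mathcal N(0,(1-\rho^2)I)$, and $\rho=\rho_d\in[1/2,1)$. As $d\to\infty$, suppose that $\chi/\log d\to\infty$ and $(\log k)/\chi\to\alpha\in(0,\infty)$. A random order has expected objective $(1+o(1))d$. With probability tending to one:*

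*(a) if $\alpha<1$, then $J^\star\ge c(\alpha)d$ for a constant $c(\alpha)>0$;*

*(b) if $\alpha>1$, then $\rho^{(2\alpha+o(1))k}\le J^\star\le J(\widehat\pi)\le\rho^{(2-o(1))k}$.*

As $\alpha$ decreases to one, the scheduler's error exponent approaches the optimal one. The proofs are in Appendices A.1–A.6.

### 4.2 Time reversal yields the scheduler

The scheduler starts at the target and undoes one request at a time. If the resulting preimages stay bounded, running the chosen requests forward contracts every bounded starting state toward the target.

In the stationary Gaussian model, the last response given the current state $x$ has law

$$Q_x=\mathcal N(Dx,AA^\top).$$

Let $r_x$ be its density relative to the standard Gaussian law. At regular states, $\log r_x(g)$ is usually at most $\chi$ plus a small margin. Slightly more than $e^\chi$ candidates therefore suffice to simulate a draw from $Q_x$. Moreover, $r_X(g)$ has mean one for every $g$ when $X$ is stationary, so no response is favored in the long run.

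Define

$$K=\exp\big((\sqrt\chi+5s)^2\big),\qquad \widehat r_x(g)=r_x(g)\,\mathbf 1\{r_x(g)\le K,\ \|g\|\le N\},\qquad \bar k=(1-N^{-2})k.$$

The scheduler keeps a state $y$, initially $z$, and a suffix, initially empty.

1. **Pool.** Sample $k'\sim\mathrm{Poisson}(\bar k)$, and halt if $k'>k$. Place the first $k'$ requests in a pool, with independent priorities $u_i$ uniform on $[0,\bar k]$.
2. **Draw.** Let $x=\Gamma^{-1/2}y$, and let $S$ be the set of requests in the suffix. Remove from the pool the request $i$ minimizing $u_i/\widehat r_x(g_i)$, and call the minimum $\theta$. Halt if there is no finite minimum. Lower every other priority $u_j$ by $\theta\widehat r_x(g_j)$. Put $i$ at the front of the suffix, and replace $y$ by its preimage under $U_{S,i}$, computed as in Appendix A.1.
3. **Attempt.** Make $\ell$ consecutive draws. Accept them if every draw starts at a regular state and the last ends at a safe state. At the first violation, reject the attempt and restore $y$ and the suffix. The pool and its priorities are not restored.
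4. **Stages.** Run $n_*=\lfloor(1-2N^{-2})k/\ell\rfloor$ stages. Each repeats attempts until one is accepted. Halt if a stage has $N$ rejections.
5. **Output.** Serve all requests outside the suffix in any order, followed by the suffix.

After a halt, the scheduler returns an arbitrary order.

## 5 The Threshold for Retained-Data Policies

**Setting.** Fix a retained set $R$ of $n$ examples. Let $z_R$ be a stationary point of its mean loss, with Hessian $H\succeq\beta^{-1}I$ for some $\beta\ge1$. On the unit ball around $z_R$, assume that every example loss $f(\cdot\,;a)$ is $C^3$, with its first three derivatives bounded by $\beta$ in operator norm.

Each request consists of $m$ examples, and all $km$ examples are drawn independently from one distribution. Under this distribution, $\nabla f(z_R;a)$ has mean $\mu$ and covariance $V\succeq\beta^{-1}I$.

Let $\mathcal L_S$ be the mean loss on $R$ together with the requests in $S$. Training returns the stationary point of $\mathcal L_{\{1,\dots,k\}}$ nearest to $z_R$. After a deletion that leaves $S$ pending, the policy applies one of two updates:

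- $T$ gradient steps of size $\eta$ on $\mathcal L_S$, in which case $M=(I-\eta H)^T$;
- one Newton step on $\mathcal L_S$ with damping $\eta\in(0,1)$, in which case $M=(1-\eta)I$ and we set $T=1$.

Put $\Sigma=MH^{-1}VH^{-1}M^\top$ and $\sigma=\sqrt m/n$.

**Theorem 3 (Retained-data policies).** *There is an absolute constant $C$ with the following property. Suppose that $d,k,M,\Sigma$ satisfy (A1), that $N\ge\max\{4\beta^3,T\}$, and that*

$$m\ge N^C,\qquad km/n\le N^{-C},\qquad \sqrt m\,\|\mu\|\le N^{-C}.\tag{4}$$

*Then both parts of Theorem 1 hold for the rescaled terminal error $(w_\pi-z_R)/\sigma$, with $\delta=N^{-30}$ and failure probabilities increased by $1/k$. The scheduler is given the data, $z_R$, $\mu$ and $V$. In particular, under (2),*

$$\|w_{\widehat\pi}-z_R\|\le\sigma\rho^{(1-1/N)k}.$$

The conditions in (4) require large batches, a small deleted fraction, and requests that are unbiased at the reference. They are only polynomial in $N$, although the resulting accuracy is exponential in $k$. This is possible because the scheduler inverts the actual updates. Linearization errors influence its next choice but are not left in the terminal error.

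For damped Newton, the threshold is $k=(1-\eta)^{-d}$. For gradient descent with $\eta\|H\|\le1/2$,

$$\chi=\eta T\operatorname{tr}H\,\big(1+O(\eta\|H\|)\big).$$

Thus a queue of length $N^{O(1)}$ suffices whenever $\eta T\operatorname{tr}H=O(\log N)$. The proof is in Appendix A.7.

## 6 Discussion and Conclusion

For the random queues studied here, the value of ordering is governed by the comparison between $\log k$ and the volume contracted per request. Below the threshold, a well-conditioned policy gains at most a constant factor from any scheduler. Above it, an efficient scheduler reaches the retrained model to exponential accuracy.

The same scheduler reaches almost every target drawn from the stationary law. An operator who controls only the schedule can therefore control the terminal model within its usual range of fluctuation.

Two questions remain. The first is whether efficient algorithms can close the gap between the two exponents in Corollary 2(b). The second is the exact threshold when $\chi$ is of order $\log N$.

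## A Proofs and theoretical details

Throughout, $N$ is sufficiently large. We use Gaussian concentration in the following form. A 1-Lipschitz function of a centered Gaussian vector with covariance at most $I$ has variance at most one, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $t=s$, this probability is $N^{-10}$.

### A.1 The reverse kernel

**Conditioning.** By (A1), $N^{-1}I\preceq\Sigma\preceq\Gamma\preceq N^2I$. Since $\Gamma=M\Gamma M^\top+\Sigma$,

$$D^2=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\succeq N^{-3}I,\qquad \|A\|^\ell\le e^{-N/2},\qquad \|A^{-1}\|\le N^{5/2}.\tag{5}$$

The matrix $D^{-1}\Gamma^{-1/2}\Sigma^{1/2}$ is orthogonal, so (A3) also holds for $g_i$. If $a_1,\dots,a_d$ are the singular values of $A$, then

$$\tau=\sum_j(1-a_j^2)\le\min\{d,2\chi\}.$$

Every regular $x$ satisfies $\|Dx\|\le2\sqrt N$, and hence $\|x\|\le2N^2$.

**Preimages.** To invert $U=U_{S,i}$ at $y$, start from $M^{-1}(y-b_i)$ and apply

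$$y'\leftarrow M^{-1}\big(y-b_i-E_{S,i}(y')\big)$$

a total of $k$ times. The residual $\|U(y')-y\|$ starts at most $\delta$ and shrinks by a factor $N\delta\le1/N\le\rho$ at each iteration. The result satisfies

$$\|U(y')-y\|\le\delta\rho^k,\qquad \|y'-M^{-1}(y-b_i)\|_\Gamma\le N^{-28}.\tag{6}$$

**Innovations.** Let $\widetilde D=(I-A^\top A)^{1/2}$. The singular value decomposition gives $DA=A\widetilde D$. Write a response as $g=Dx-A\xi$, and call $\xi$ its *innovation* at $x$. Then $g\sim Q_x$ exactly when $\xi$ is standard Gaussian, and

$$A^{-1}(x-Dg)=A^\top x+\widetilde D\xi.\tag{7}$$

**Lemma 4 (Reverse kernel).**

*(a) If $X\sim\mathcal N(0,I)$, then $\mathbb E\,r_X(g)=1$ for every $g$.*

*(b) If $x$ is regular, then $\int\widehat r_x\varphi\ge1-3N^{-10}$.*

*(c) If $x$ is regular and $\|x-x'\|\le N^{-20}$, then $\widehat r_x\le(1+N^{-10})r_{x'}$ everywhere.*

*Proof.* The mixture of the laws $Q_X$ is $\mathcal N(0,D^2+AA^\top)=\mathcal N(0,I)$. This proves (a).

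For (b), compute

$$\log r_x(g)=\chi+\tfrac12\|g\|^2-\tfrac12\|\xi\|^2=\chi+\tfrac12\big(\|Dx\|^2-\|\widetilde D\xi\|^2\big)-\langle Dx,A\xi\rangle .$$

We have $\mathbb E\|\widetilde D\xi\|^2=\tau$, so $\mathbb E\|\widetilde D\xi\|\ge\sqrt\tau-1$. With probability at least $1-3N^{-10}$,

$$\|\widetilde D\xi\|\ge\sqrt\tau-2s,\qquad -\langle Dx,A\xi\rangle\le s\|Dx\|,\qquad \|\xi\|\le\sqrt d+s.$$

On this event, $\|g\|\le N$ and $\|\widetilde D\xi\|^2\ge\tau-4s\sqrt\tau$. Regularity and $\tau\le2\chi$ then give

$$\log r_x(g)\le\chi+7s\sqrt\tau+12s^2\le(\sqrt\chi+5s)^2.$$

For (c), it suffices to consider $\|g\|\le N$. The gradient of $x\mapsto\log r_x(g)$ is $D(AA^\top)^{-1}(g-Dx)$. By (5), its norm is at most $2N^6$ on the segment from $x$ to $x'$. ∎

### A.2 Attempts rarely fail

We use the following fact (Popov and Teixeira, 2015, Section 4). Consider a Poisson process of pairs $(F,u)$ with intensity $\nu\otimes du$, where $u\ge0$. Let $r\ge0$ have integral $Z=\int r\,d\nu\in(0,\infty)$. Remove the point minimizing $u/r(F)$, call the minimum $\theta$, and move every other point $(F',u')$ to $(F',u'-\theta r(F'))$. Then the removed request has law $r\nu/Z$, the variable $Z\theta$ is standard exponential, and the remaining process is Poisson with the original intensity. These three objects are independent.

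We first analyze the scheduler with this process as an *infinite pool*. The actual pool has the law of its restriction to initial priorities at most $\bar k$.

For regular $x$, let $Z_x=\int\widehat r_x(g(F))\,\nu(dF)$. Lemma 4(b) and (A3) give $Z_x\ge1-4N^{-10}$. Put $\lambda=1+5N^{-10}$. Then $1/Z_x\le\lambda$, and the response of a draw has conditional law at most $\lambda Q_x$.

Consider at most two consecutive attempts from a safe state $x_0$, where the second is run only if the first is accepted. Let $x_j$ be the state after $j$ draws, in natural coordinates, and let $\xi_j$ be the innovation of draw $j$. After a rejection, fill in the remaining innovations with independent standard Gaussians. Successive conditioning shows that

$$\text{the law of }(\xi_1,\dots,\xi_j)\text{ is at most }\lambda^j\text{ times the standard Gaussian law.}\tag{8}$$

Define

$$W_j=\sum_{i=1}^j(A^\top)^{j-i}\widetilde D\xi_i,\qquad X_j=(A^\top)^jx_0+W_j.$$

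By (5)–(7), whenever $x_j$ is reached,

$$\|x_j-X_j\|\le2N^{-24}\quad(j\le2\ell),\qquad \|x_j-W_j\|\le N^{-22}\quad(\ell\le j\le2\ell).\tag{9}$$

Under Gaussian innovations, $W_j$ has covariance $I-(A^\top)^jA^j\preceq I$. Consequently $\mathbb E\|DX_j\|^2=v_j(x_0)^2$.

**Lemma 5 (Acceptance).** *Given any history ending at a safe state, an attempt is accepted with probability at least $1-N^{-5}$.*

*Proof.* First take the innovations to be Gaussian. Since $x_0$ is safe, concentration and a union bound give

$$\|DX_j\|\le\sqrt\tau+3s\quad\text{for all }j<\ell,$$

except with probability $\ell N^{-10}=N^{-6}$.

Each $v_j$ is 1-Lipschitz. Any centered Gaussian $W$ with covariance at most $I$ satisfies $\mathbb E\,v_j(W)^2\le\tau$. Hence

$$v_j(W)\le\sqrt\tau+s\quad\text{for all }j<\ell,$$

except with probability $N^{-6}$. This proves the claim about safe targets in Section 3, and it applies to $W=W_\ell$.

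If both displayed events hold, (9) shows that the attempt is accepted. Both events depend only on the innovations. By (8), the rejection probability is at most $2\lambda^\ell N^{-6}\le N^{-5}$. ∎

### A.3 The queue is consumed evenly

Assume (2). Since $30-5\sqrt{20}>7.5$, we have $k\ge KN^{50}$.

Number all draws by $t$, including those in rejected attempts. There are at most $Nk$ of them. Let $x(t)$ be the state before draw $t$, let $g(t)$ be the response drawn, and put

$$\phi_t(g)=\widehat r_{x(t)}(g)/Z_{x(t)}\le2K.$$

Let $Y_q(g)$ be the sum of $\phi_t(g)$ over stage $q$, or zero if that stage is not reached. Let $\mathcal H_q$ be the history through stage $q$.

**Lemma 6 (Balance).** *For every fixed $g$ and every $q\ge2$,*

$$\mathbb E[Y_q(g)\mid\mathcal H_{q-2}]\le(1+N^{-4})\ell.$$

*Proof.* Given the accepted suffix, the attempts within a stage are independent and identically distributed. Indeed, the pool regenerates after each draw, and the transitions depend only on requests in the current suffix.

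By Lemma 5, the law of the accepted attempt in stage $q-1$ is at most $(1-N^{-5})^{-1}$ times the law of a single attempt restricted to acceptance. The expected sum over stage $q$ is likewise at most $(1-N^{-5})^{-1}$ times the expected sum over its first attempt. It therefore suffices to study the two consecutive attempts of Appendix A.2.

Fix $\ell\le j<2\ell$. Let $\Phi_j=\widehat r_{x_j}(g)/Z_{x_j}$ if draw $j+1$ is made, and let $\Phi_j=0$ otherwise. Take an independent $X'\sim\mathcal N(0,I)$, and set $\bar X_j=W_j+(A^\top)^jX'$.

If draw $j+1$ is made and $\|X'\|\le N$, then (5) and (9) give $\|x_j-\bar X_j\|\le N^{-20}$. By Lemma 4(c),

$$\Phi_j\,\mathbf 1\{\|X'\|\le N\}\le\lambda(1+N^{-10})\,r_{\bar X_j}(g).$$

Under Gaussian innovations, $\bar X_j$ is exactly standard Gaussian. Lemma 4(a), (8), and the independence of $X'$ yield

$$\mathbb E\,\Phi_j\le\lambda^{2\ell+1}\frac{1+N^{-10}}{1-N^{-10}}=1+O(N^{-6}).$$

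Sum over the $\ell$ values of $j$, and multiply by $(1-N^{-5})^{-2}$. ∎

**Lemma 7 (No depletion).** *Except with probability $e^{-N^2/2}$, every request drawn from the infinite pool has initial priority at most $\bar k$.*

*Proof.* Write the minimum at draw $t$ as $\theta_t=e_t/Z_{x(t)}$. The variables $e_t$ are independent standard exponentials. They are independent of the sequence of drawn requests, because the law of each drawn request depends only on earlier drawn requests.

The initial priority of the request drawn at time $t$ equals $\sum_{t'\le t}e_{t'}\phi_{t'}(g(t))$. Except with probability $Nke^{-N^2}$, every $e_t$ is at most $N^2$. Define

$$\Lambda_t(g)=\sum_{t'\le t}\min\{e_{t'},N^2\}\,\phi_{t'}(g).$$

Let $\Lambda(g)$ be its final value, and let $\widetilde Y_q(g)$ be its increment over stage $q$. A stage has at most $N\ell$ draws, so

$$0\le\widetilde Y_q(g)\le Y_{\max}:=KN^8\le kN^{-42}.$$

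The conditional mean bound of Lemma 6 also holds for $\widetilde Y_q(g)$.

Fix $g$, and put $a=N^{-4}/Y_{\max}$. The inequality $e^y\le1+y+y^2$ on $[0,1]$ gives

$$\mathbb E\big[e^{a\widetilde Y_q(g)}\mid\mathcal H_{q-2}\big]\le\exp\big(a(1+N^{-4})^2\ell\big).$$

Iterate this bound separately over the even stages and over the odd stages $q\ge3$. Apply Markov's inequality to each sum, with deviation $kN^{-4}$, and bound the first stage by $Y_{\max}$. Except with probability $2e^{-akN^{-4}}\le2e^{-N^{34}}$,

$$\Lambda(g)\le(1+N^{-4})^2\ell n_*+2kN^{-4}+Y_{\max}\le\bar k-Y_{\max}.\tag{10}$$

Suppose that every $e_t\le N^2$. Draw $t$ can then have initial priority above $\bar k$ only if $\Lambda_{t-1}(g(t))>\bar k-Y_{\max}$. Given the past, the drawn request has density at most $2K$ relative to $\nu$. Since $\Lambda_{t-1}\le\Lambda$, Fubini's theorem and (10) bound the probability of this event by

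$$2K\int\Pr\big(\Lambda(g(F))>\bar k-Y_{\max}\big)\,\nu(dF)\le4Ke^{-N^{34}}.$$

Sum over the at most $Nk$ draws, and use $K\le k\le e^N$. ∎

### A.4 Proof of Theorem 1(a)

On the event of Lemma 7, and provided $k'\le k$, the actual and infinite pools make the same draws. The Poisson tail bound gives $\Pr(k'>k)\le\exp(-kN^{-4}/2)$. By Lemma 5, some stage has $N$ rejections with probability at most $kN^{-5N}$. These three failure probabilities sum to at most $e^{-N}\le1/k$.

By (A3), all responses satisfy $\|b_i\|\le N^{5/2}$, except with probability $1/k$. Assume that none of these failures occurs.

The suffix has length $\ell n_*\ge(1-3N^{-2})k$. Its final backward state $y$ is safe, so $\|y\|\le2N^3$. The state $w$ produced by the remaining requests satisfies

$$\|w\|\le N+N(N^{5/2}+1).$$

Hence $\|w-y\|\le N^4$.

Each transition is $(\rho+\delta)$-Lipschitz. Run the suffix forward and use (6) at each step to obtain

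$$\|w_{\widehat\pi}-z\|\le N^4(\rho+\delta)^{\ell n_*}+2N\delta\rho^k.$$

Since $\rho\ge1/N$ and $\log(1/\rho)\ge1/N$, we have $\rho+\delta\le\rho^{1-N^2\delta}$ and $2N^4\le\rho^{-N^2}$. As $k\ge N^{50}$, the error is at most

$$\rho^{(1-5N^{-2})k}\le\rho^{(1-1/N)k}.$$

There are at most $Nk$ draws. Each scans at most $k$ requests and uses $O(k)$ transition evaluations. This gives the stated cost. ∎

### A.5 Proof of Theorem 1(b)

Removing the terms $E_{S,i}$ changes every terminal state by at most $\delta/(1-\rho)$ in Euclidean norm, and hence by at most $N^2\delta$ in $\|\cdot\|_\Gamma$. It remains to bound

$$\Big\|\sum_{j=0}^{k-1}A^jDg_{\pi_{k-j}}-z'\Big\|,\qquad z'=\Gamma^{-1/2}(z-M^kw_0).\tag{11}$$

Set $L=\lceil\log(50\kappa)/(\epsilon h)\rceil$. By (5), $L\le N^5$, so $(1+\delta)^L\le2$. Work on the event that all $\|g_i\|\le N^2$, which fails with probability at most $1/k$. Intersected with this event, any event involving at most $L$ fixed requests has at most twice its Gaussian probability.

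**All partial sums are bounded.** Let $p=\lceil1/h\rceil\le L$. Since $\chi\le d\log\|A^{-1}\|$, we have $p\log k\le\kappa d$.

For any tuple of at most $p$ distinct Gaussian responses, $\sum_jA^jDg_{i_j}$ has covariance at most $I$. Its norm exceeds $3\sqrt{\kappa d}$ with probability at most $e^{-2\kappa d}$. There are at most $2k^p$ such tuples. Thus all their sums have norm at most $3\sqrt{\kappa d}$, except with probability $4e^{-d}$.

Split a longer sequence into blocks of length $p$, and use $\|A^p\|\le e^{-1}$. Every sequence of distinct requests then satisfies

$$\Big\|\sum_jA^jDg_{i_j}\Big\|\le B:=5\sqrt{\kappa d}.$$

**No suffix reaches the target.** Suppose that (11) is at most $\|A^{-1}\|^{-L}B$ for some order. The vector inside the norm then lies in $A^L\,\mathrm{Ball}(B)$. The contribution of the terms $j\ge L$ lies in the same set. Therefore

$$\sum_{j<L}A^jDg_{\pi_{k-j}}\in z'+A^L\,\mathrm{Ball}(2B).\tag{12}$$

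For a fixed suffix of Gaussian responses, the left side has covariance $I-A^L(A^\top)^L\succeq0.99I$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, and $|\det A^L|=e^{-\chi L}$. Thus (12) has Gaussian probability at most

$$e^{-\chi L}(275\kappa)^{d/2}.$$

There are at most $k^L\le e^{(1-\epsilon)\chi L}$ suffixes. Since $\chi\ge dh$, the probability that any of them satisfies (12) is at most

$$2e^{-\epsilon\chi L}(275\kappa)^{d/2}\le2(50\kappa)^{-d}(275\kappa)^{d/2}\le2e^{-d}.$$

Finally, $L\log\|A^{-1}\|\le(\kappa/\epsilon)\log(50\kappa)$ and $B\ge\sqrt d$. This proves (3). ∎

### A.6 Proof of Corollary 2

Here $\Gamma=I$, $\delta=0$ and $\kappa\le2$, and $N=d^2$ satisfies (A1) for large $d$. The queue length is superpolynomial in $d$, while $1/h=d/\chi\le d$. Each fixed order gives $w_\pi\sim\mathcal N(0,(1-\rho^{2k})I)$, which yields the random-order mean.

Part (a) follows from Theorem 1(b) with $\epsilon=(1-\alpha)/2$. The upper bound in part (b) follows from Theorem 1(a).

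For the lower bound, the ball-volume estimate gives

$$\Pr\big(\|w_\pi\|\le\tfrac15\sqrt d\,k^{-k/d}\big)\le e^{-d}k^{-k}.$$

Take a union bound over all orders, and use $k^{-k/d}=\rho^{k(\log k)/\chi}$. ∎

### A.7 Proof of Theorem 3

The data distribution may be discrete. The scheduler therefore smooths its own description of each response. This noise is never added to the model.

**Lemma 8 (Relative Gaussian approximation).** *Let $X_1,\dots,X_m$ be independent and identically distributed in $\mathbb R^d$, with $d\le N$, mean zero, identity covariance, and $\|X_j\|\le N$. Let $\zeta$ be an independent standard Gaussian, and put $\omega=N^{-40}$. If $m\ge N^C$ for a sufficiently large absolute constant $C$, then the density $p$ of*

$$\sqrt{1-\omega^2}\,m^{-1/2}\sum_jX_j+\omega\zeta$$

*satisfies $|p(y)/\varphi(y)-1|\le N^{-30}$ for $\|y\|\le N^2$.*

*Proof.* We use Lindeberg's replacement method. Let $\varphi_v$ be the density of $\mathcal N(0,vI)$. Put $c^2=(1-\omega^2)/m$ and

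$$a_j=\mathbb E\,\varphi_{1-jc^2}\Big(y-c\sum_{i\le j}X_i\Big).$$

Then $a_0=\varphi(y)$ and $a_m=p(y)$.

Fix $j<m$, condition on $u=y-c\sum_{i\le j}X_i$, and define

$$\psi(t)=\varphi_{1-jc^2-t^2}(u-tX_{j+1}),\qquad 0\le t\le c.$$

The zero mean gives $\mathbb E\,\psi'(0)=0$. The identity covariance and the heat equation $2\partial_v\varphi_v=\Delta\varphi_v$ give $\mathbb E\,\psi''(0)=0$.

The variance parameter stays in $[\omega^2,1]$. The first three derivatives of $\log\psi$ are therefore bounded by $N^{O(1)}(1+\|u\|)^2$, and

$$|\psi'''|\le N^{O(1)}(1+\|u\|)^6\psi.$$

If $\|u\|\le N^3$, then $\psi(t)\le2\psi(0)$ for large $C$. If $\|u\|>N^3$, then $\psi(t)\le\omega^{-d}e^{-\|u\|^2/8}$, so $|\psi'''|\le e^{-N^5}$. Taylor's theorem yields

$$|a_{j+1}-a_j|\le c^3\big(N^{O(1)}a_j+e^{-N^5}\big).$$

Since $a_0\ge e^{-N^4}$ and $mc^3\le m^{-1/2}$, induction gives $|a_m/a_0-1|\le N^{O(1)}m^{-1/2}$. The implicit exponents do not depend on $C$. ∎

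**Responses.** The vectors $X_a=V^{-1/2}(\nabla f(z_R;a)-\mu)$ have mean zero, identity covariance, and norm at most $2\beta^{3/2}\le\sqrt N$. Attach an independent standard Gaussian $\zeta_i$ to each request, and define

$$g_i^0=m^{-1/2}\sum_{a\in F_i}X_a,\qquad P=-MH^{-1}V^{1/2},\qquad b_i=P\big(\sqrt{1-\omega^2}\,g_i^0+\omega\zeta_i\big).$$

Call a request *ordinary* if $\|g_i^0\|$ and $\|\zeta_i\|$ are both at most $N^2/2$. The bounded-differences inequality gives

$$\Pr(\|g_i^0\|>\sqrt d+t)\le e^{-t^2/(2N)}.$$

Each request is therefore ordinary with probability at least $1-k^{-2}$. Since $\Sigma^{-1/2}P$ is orthogonal, Lemma 8 proves (A3). For an ordinary request, $\|b_i-Pg_i^0\|\le N^{-37}$.

**Intermediate minimizers.** Put $\gamma=km/n+\sqrt m\|\mu\|\le2N^{-C}$. Write $\lesssim$ for an inequality up to a factor $N^{O(1)}$ whose exponent does not depend on $C$. For any set $S$ of ordinary requests,

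$$\|\nabla\mathcal L_S(z_R)\|\lesssim\gamma/\sqrt m,\qquad \|\nabla^2\mathcal L_S(w)-H\|\le2\beta\gamma+\beta\|w-z_R\|$$

on the unit ball around $z_R$. For large $C$, the loss $\mathcal L_S$ is $(2\beta)^{-1}$-strongly convex within distance $1/N$ of $z_R$. It has a unique stationary point $z_S$ there, and $\|z_S-z_R\|\lesssim\gamma/\sqrt m$.

Let $S'=S\cup\{i\}$ consist of ordinary requests. Stationarity of $z_{S'}$ gives

$$(n+m|S|)\nabla\mathcal L_S(z_{S'})=-\sum_{a\in F_i}\nabla f(z_{S'};a)=-\sqrt m\,(V^{1/2}g_i^0+e),\qquad \|e\|\lesssim\gamma.$$

Integrating the Hessian from $z_S$ to $z_{S'}$ writes the left side as $n\bar H(z_{S'}-z_S)$, where $\|\bar H-H\|\lesssim\gamma$. Hence

$$\big\|(z_{S'}-z_S)/\sigma+H^{-1}V^{1/2}g_i^0\big\|\lesssim\gamma.\tag{13}$$

**Updates.** Let $G_S$ be the update applied when $S$ remains pending. It fixes $z_S$. On the ball of radius $N^{10}\sigma$ around $z_S$, its Jacobian satisfies

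$$\|G_S'(w)-M\|\lesssim\gamma.\tag{14}$$

To see this for gradient descent, note that $\sigma\le\gamma$ and $\|I-\eta H\|=\rho^{1/T}\le e^{-1/N^2}$. Each step therefore maps the ball into itself, and (14) follows by telescoping the product of the $T$ Jacobians. For damped Newton, the Jacobian differs from $(1-\eta)I$ by a term of norm $\lesssim\|\nabla\mathcal L_S(w)\|\lesssim\sigma$.

**Reduction to (1).** While $S'$ is pending, represent the model by its lag $y=(w-z_{S'})/\sigma$. Serving $i$ changes the lag by

$$y\longmapsto\frac{G_S(z_{S'}+\sigma y)-z_S}{\sigma}=My+b_i+E_{S,i}(y),$$

which defines $E_{S,i}$. By (13) and (14), for large $C$ this term is bounded by $N^{-30}$ and is $N^{-30}$-Lipschitz on $\|y\|\le N^5$.

Extend $E_{S,i}$ to $\mathbb R^d$ by composing it with the projection onto that ball. Set it to zero if any request in $S'$ is not ordinary. It depends only on the requests in $S'$, and (A2) holds.

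All requests are ordinary with probability at least $1-1/k$. On this event, the lag starts at zero and stays below $N^4$ under every order, so the extension is never used in forward execution. Since $z_\emptyset=z_R$, the terminal lag is $(w_\pi-z_R)/\sigma$. Theorem 1 now applies.

The intermediate points $z_S$ serve only as centers of coordinates. The argument is unchanged if they are replaced by approximations accurate to $N^{-40}\sigma$, each computed from $R$ and the requests in $S$ by gradient descent. ∎

## B Limitations and Scope

The requests are independent and centered, so the results do not cover adversarial queues or deletion of an entire class. The scheduler is reference-assisted. It shows what ordering can achieve and is not a cheaper substitute for retraining. The guarantees concern the terminal model and say nothing about the privacy of intermediate releases.

The two bounds meet only when $\chi\gg\log N$. For nonlinear policies, the lower bound is informative only when its first term exceeds $N^2\delta$, as it does for bounded $\kappa$ and fixed $\epsilon$. The polynomial exponents are large and have not been optimized, so no claim is made about short queues or full-network policies.
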